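\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\ch}{\mathcal{H}}
\newcommand{\DO}{\mathbf{DO}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\hull}{hull}

\title{Local Queries and Reversible Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership query is $q$-local if it lies within Hamming distance $q$ of a training example. Bary-Weisberg, Daniely and Shalev-Shwartz proved that $n^{0.99}$-local queries are useless for distribution free learning of automata, because an automaton can notice that an example has been altered. We ask what happens when the automaton is reversible, and so cannot enter a permanent error state.

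We show that reversible automata of width $w$ are learnable with $(2w-2)$-local queries in time $n^{O(w)}$. Under standard cryptographic assumptions, the radius and the exponent are optimal up to constant factors. The algorithm tolerates transitions that reset the automaton, whereas any other way of merging states makes the problem as hard as learning DNFs. A constant radius also suffices for reversible programs that read each variable a bounded number of times, in an unknown order. Finally, we prove an unconditional dichotomy for programs of unrestricted length. For every product-closed family of finite monoids, queries of constant radius either suffice for learning or add nothing to random examples, according to an explicit algebraic criterion.
\end{abstract}

\section{Introduction}

Someone who slips once in a long sequence of moves on a Rubik's cube ends in the wrong position. Yet the cube keeps no lasting record of the slip, and a few more slips may put it back on course. A lock that jams at the first wrong digit is different: nothing typed afterwards matters. This paper shows that the difference is decisive when one tries to learn a finite state device by making small changes to its inputs.

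Such experiments are modeled by the \emph{local membership queries} of Awasthi, Feldman and Kanade~\cite{AFK}. The learner receives random labeled examples and may ask for the labels of nearby points. Bary-Weisberg, Daniely and Shalev-Shwartz~\cite{BDS} studied this model under arbitrary distributions. They showed that $1$-local queries suffice for DNFs with ``evident'' examples. For many standard classes, however, they showed that local queries give no advantage. In particular, although automata are learnable with unrestricted queries~\cite{Ang}, learning them with $n^{0.99}$-local queries is as hard as learning them with none.

The automaton in that proof is a lock. Each input bit is repeated many times, and the automaton jams when two copies disagree. Jamming is irreversible, since it sends different states to the same state. The hardness of learning automata from random examples needs no such step: by Barrington's theorem~\cite{Bar}, it holds already when each letter permutes five states. So we ask: \emph{how much irreversibility does it take to defeat local queries?} Our answers hold under every distribution.

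\begin{itemize}
\item \emph{Reversible automata are learnable.} At width $w$, the labels within distance $2w-2$ of a single example suffice to compute the target everywhere, in time $n^{O(w)}$. Conversely, unless Boolean formulas are PAC learnable, radius $\Omega(w)$ is necessary, and $n^{\Omega(w)}$ queries are necessary even at radius $n^{0.99}$. Thus a standard class that is cryptographically hard to PAC learn, reversible automata of width five, becomes easy with $8$-local queries.

\item \emph{Resets are the only harmless merges.} The same radius suffices if transitions may also send all states to one state. Allowing any other non-invertible transition, up to renaming states, makes learning with $n^{0.99}$-local queries as hard as PAC learning DNFs.

\item \emph{Rereading is allowed.} Constant radius suffices for bounded width programs with permutations and resets that read each variable at most $k$ times, in an unknown order. We know of no earlier polynomial time algorithm for this class, even with unrestricted queries. With general transitions and $k=2$, learning is cryptographically hard even with unrestricted queries.

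\item \emph{Programs of unrestricted length obey a dichotomy.} If a finite monoid lies in the class $\DO$ and its subgroups are nilpotent, then programs over it are learnable with queries of constant radius. Every other finite monoid can detect any constant number of altered bits, as the lock of~\cite{BDS} does. For product-closed families of monoids, their reduction is therefore the only obstacle to learning with constant radius.
\end{itemize}

\section{Previous Work}

\paragraph{Local queries.}
The algorithms of~\cite{AFK} for sparse polynomials, decision trees and DNFs use logarithmic radius and need a locally smooth distribution. That paper also separates radius $r$ from radius $r+1$, using classes built from cryptographic primitives. The distribution free algorithm of~\cite{BDS} solves a problem that is shown there to be as hard as decision trees when queries are forbidden. Our lower bounds build on the two types of reduction introduced in~\cite{BDS}.

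\paragraph{Bounded width and monoids.}
Erg\"un, Kumar and Rubinfeld~\cite{EKR} showed that automata of width two are PAC learnable and that width three is as hard as DNFs. Gavald\`a, Tesson and Th\'erien~\cite{GTT} studied learning programs over monoids with unrestricted queries. The closest work to ours is by Gavald\`a and Th\'erien~\cite{GT}. They observed that a program over a nilpotent group is determined by its values on inputs of bounded weight, so polynomially many membership queries identify it. As far as we know, polynomial running time from these queries alone was obtained only for abelian groups. Our treatment of $\DO$, including the division into cases in Lemma~\ref{lem:detect}, follows the structure theory used by Tesson and Th\'erien~\cite{TT} in communication complexity.

\paragraph{Reconstruction from a ball.}
We evaluate hypotheses by sliding a Hamming ball along a path. This idea is due to Gopalan, Nisan, Servedio, Talwar and Wigderson~\cite{GNSTW}, who used it for functions of low sensitivity. We combine it with Rivest's greedy method for decision lists~\cite{Riv}. The combinatorial fact behind it is that certain group programs cannot compute a large AND. This is known for short programs~\cite{CL,BS} and for nilpotent groups~\cite{BST}, and we include proofs of the versions we need. Invertibility plays a similar role in the identity tests of Agrawal, Gurjar, Korwar and Saxena~\cite{AGKS}.

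\section{Setting}

Inputs lie in $\{0,1\}^n$, and $B(y,q)$ is the Hamming ball of radius $q$ around $y$. For a nonempty set $X$ of inputs, $\hull(X)$ is the smallest subcube containing $X$. A \emph{term} is a conjunction of literals.

\begin{definition}
An algorithm \emph{learns $\ch$ with $q$-local queries} if the following holds for every $h\in\ch$, every distribution and every $\epsilon>0$. The algorithm draws examples labeled by $h$, and queries $h$ only within distance $q$ of them. It runs in time $\poly(n,1/\epsilon)$, and with probability at least $3/4$ outputs an efficiently evaluable hypothesis of error less than $\epsilon$. PAC learning is the case $q=0$.
\end{definition}

An \emph{automaton of width $w$} has a start state in $[w]$, a set of accepting states, and maps $a_i(0),a_i(1):[w]\to[w]$ for $i\in[n]$. On input $x$ it applies $a_1(x_1),\dots,a_n(x_n)$ in order. It is a \emph{$\Gamma$-automaton} if all these maps lie in the set $\Gamma$. It is \emph{reversible} if they are permutations, and \emph{permutation-reset} if each is a permutation or a constant map.

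More generally, a \emph{program} $P$ over a finite monoid $M$ is a sequence of instructions. An instruction is either a constant from $M$, or a triple $(i,a(0),a(1))$, which reads $x_i$ and \emph{selects} the letter $a(x_i)\in M$. We write $P(x)$ for the product of the selected letters. Together with a set $F\subseteq M$, the program computes the function $1[P(x)\in F]$. It is \emph{read-$k$} if no variable is read more than $k$ times. Programs over $M$ and $M'$ can be concatenated into a program over $M\times M'$ whose value is the pair of their values.

Throughout, $w$, $k$ and $M$ are fixed and known to the learner, and hidden constant factors may depend on them. For formulas, DNFs and programs of unrestricted length, the learner's time may also be polynomial in a given bound on the size of the target. Our algorithms do not use this allowance.

Every element of a finite monoid has an idempotent power. For an idempotent $e$, let $G_e$ be the group of invertible elements of the monoid $eMe$. Call $a$ a \emph{factor} of $e$ if $e\in MaM$.

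\begin{definition}
A finite monoid belongs to $\DO$ if for every idempotent $e$ and all factors $a,b$ of $e$,
\[
\text{\rm (D1)}\quad ab\text{ is a factor of }e,
\qquad\qquad
\text{\rm (D2)}\quad eabe=eaebe .
\]
\end{definition}

This is one of the standard descriptions of $\DO$. Groups satisfy it, and so does the monoid of permutations and constant maps of $[w]$.

Under (D1), $eae\in G_e$ for every factor $a$ of $e$. Indeed, $eae$ is again a factor, so $e=(eue)(eae)(eve)$ for some $u,v$, and in a finite monoid every factor of the identity is invertible. Condition (D2) then says that $\theta_e(a)=eae$ is a homomorphism from the factors of $e$ to $G_e$.

Our hardness results are reductions from two problems. PAC learning Boolean formulas is hard if RSA is secure, or if factoring Blum integers is hard~\cite{KV}. PAC learning DNFs is hard if random $K$-SAT is hard to refute~\cite{DS}.

\section{Learning Reversible Automata and Programs}

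\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Permutation-reset automata of width $w$ are learnable with $(2w-2)$-local queries, in time $n^{O(w)}\poly(1/\epsilon)$.
\item[(b)] For every $M\in\DO$ and every $k$ there is a constant $q$ such that read-$k$ programs over $M$ are learnable with $q$-local queries.
\item[(c)] For every $M\in\DO$ whose groups $G_e$ are all nilpotent, there is a constant $q$ such that programs over $M$ of any length are learnable with $q$-local queries.
\end{enumerate}
If the automaton in (a) is reversible, or $M$ in (b) or (c) is a group, then one example suffices and the hypothesis equals the target everywhere.
\end{theorem}

The proof separates two properties. The first holds for reversible computations. The second lets us isolate a part of the sample on which the target behaves reversibly.

\begin{definition}
A class $\ch$ is \emph{$q$-rigid} if it is closed under fixing variables and negating variables, and no two of its members on $q+1$ variables differ at exactly one point.
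\end{definition}

\begin{definition}
For a set $X$ of inputs and a term $K$, let $X_K$ be the set of points of $X$ that satisfy $K$. A function $h$ is \emph{$d$-peelable over $\ch$} if for every nonempty $X$ there is a term $K$ with at most $d$ literals such that $X_K\neq\emptyset$ and the restriction of $h$ to $\hull(X_K)$ is in $\ch$.
\end{definition}

\subsection{An algorithm}

\begin{lemma}\label{lem:alg}
Let $\ch$ be $q$-rigid. The functions that are $d$-peelable over $\ch$ are learnable with $q$-local queries, in time $n^{O(q+d+1)}\poly(1/\epsilon)$.
\end{lemma}

\noindent{\bf Idea.} We never reconstruct a program, or even its variable order. Rigidity lets us move a ball of known labels one step at a time, as in~\cite{GNSTW}.

\begin{claim}\label{cl:slide}
Let $\ch$ be $q$-rigid. Given the values of $h\in\ch$ on $B(y,q)$, one can compute $h(x)$ for any $x$ in time $n^{q+O(1)}$.
\end{claim}

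\begin{proof}
For a member of $\ch$ on $q+1$ variables, the value at any point is determined by the values at the other points. This rule is a finite table, which we build into the algorithm.

Let $y'$ be $y$ with coordinate $i$ flipped, and let $z\in B(y',q)\setminus B(y,q)$. Then $z$ is at distance exactly $q+1$ from $y$. The subcube $\hull(\{y,z\})$ has dimension $q+1$, and all its points other than $z$ lie in $B(y,q)$. The restriction of $h$ to this subcube is in $\ch$, so the table gives $h(z)$. We thus obtain $h$ on $B(y',q)$. After at most $n$ such steps, the center of the ball is $x$.
\end{proof}

Let the table return $0$ on patterns that no member of $\ch$ produces. The procedure then defines a function on the whole cube from any labeling of a ball. We call this function the \emph{extension} of the labeling.

\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}
\STATE Let $X$ be the set of training points, and start with an empty list of rules
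\WHILE{$X\ne\emptyset$}
\FORALL{terms $K$ with at most $d$ literals and $X_K\neq\emptyset$}
\STATE Let $C=\hull(X_K)$, pick $y\in X_K$, and query every point of $C\cap B(y,q)$
\STATE Let $g_K$ be the extension of the answers, as a function of the free coordinates of $C$
\ENDFOR
\STATE Choose $K$ such that $g_K$ agrees with the training labels on $X_K$
\STATE Append the rule $(K,g_K)$ and remove $X_K$ from $X$
\ENDWHILE
\STATE On input $x$, predict $g_K(x)$ for the first listed $K$ that $x$ satisfies, and $0$ if there is none
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
All queries of Algorithm~\ref{alg} are $q$-local. In each round, peelability provides a term $K$ for which the target restricted to $\hull(X_K)$ is in $\ch$. By Claim~\ref{cl:slide}, $g_K$ equals the target on this subcube. So a valid choice always exists, and the final list is consistent with the sample.

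No term is chosen twice, so there are at most $(2n+1)^d$ rules. A rule is described by $K$, $C$, $y$ and the answers to the queries. The hypothesis therefore has a description of $b=n^{q+d+O(1)}$ bits, whatever the sample size. By Occam's razor~\cite{BEHW}, $O(b/\epsilon)$ examples suffice.
\end{proof}

\subsection{Reversible computations are rigid}

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item[(a)] Reversible automata of width $w$ are $(2w-2)$-rigid.
\item[(b)] Read-$k$ programs over a finite group $G$ are $q$-rigid for some $q=q(G,k)$.
\item[(c)] Programs over a finite nilpotent group $G$ are $q$-rigid for some $q=q(G)$.
\end{enumerate}
\end{lemma}

All three classes are closed under fixing and negating variables. We will use the following normalization of a program over a group. Absorb constants into neighboring instructions, and let the instructions be $(i_t,a_t(0),a_t(1))$. Put $c_t=a_1(0)\cdots a_t(0)$ and $b_t=c_{t-1}a_t(1)c_t^{-1}$. Since $c_{t-1}a_t(0)c_t^{-1}=1$, telescoping gives
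\begin{equation}\label{eq:norm}
P(x)=\Big(\prod_t b_t^{\,x_{i_t}}\Big)\,P(0).
\end{equation}

\begin{proof}[Proof of part (a)]
Suppose that two such automata $h,h'$ on $Q$ variables differ at exactly one point. Negating variables, we may assume that it is $1^Q$. Write their transitions as the two blocks of a $2w\times 2w$ permutation matrix. By~\eqref{eq:norm},
\[
h(x)-h'(x)=u\,B_1^{x_1}\cdots B_Q^{x_Q}\,v ,
\]
where the $B_i$ are block diagonal permutation matrices, $u$ is the row vector indicating the two start states, and $v$ is a real column vector.

For $0\le j\le Q$ let $u_j=uB_1\cdots B_j$ and $v_j=B_{j+1}\cdots B_Qv$. If $j\le l$, then $u_jv_l$ is the value of $h-h'$ at $1^j0^{l-j}1^{Q-l}$, which is nonzero exactly when $j=l$. So the matrix $(u_jv_l)$ is triangular with nonzero diagonal, and $u_0,\dots,u_Q$ are linearly independent. They all lie in the hyperplane of vectors whose two halves have equal sums. Hence $Q+1\le 2w-1$, which rules out $Q=2w-1$.
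\end{proof}

The other two parts say that among sufficiently many possible errors, some must cancel each other.

\begin{claim}\label{cl:readk}
Let $P$ be a read-$k$ program over a group $G$ on at least $|G|^{k8^k}$ variables. For every $y$ there is $x\neq y$ with $P(x)=P(y)$.
\end{claim}

\begin{proof}
We may assume that $y=0$ and $|G|\ge 2$. Say that variable $i_t$ \emph{owns} the letter $b_t$ of~\eqref{eq:norm}. We need a nonempty set of variables whose letters multiply to $1$. A variable that owns no letter is such a set, so assume that there is none.

We repeatedly discard variables together with their letters, and cut the word $b_1b_2\cdots$ into segments. Throughout, every remaining variable owns a letter in every segment. In particular, there are never more than $k$ segments. Initially the whole word is one unfinished segment.

Suppose that $m^2$ variables remain and some segment is unfinished. The \emph{span} of a variable is the interval from its first to its last letter in that segment.
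\begin{itemize}
\item If there are $m$ pairwise disjoint spans, keep these $m$ variables and declare the segment finished.
\item Otherwise, some $m-1$ positions meet all the spans, so some position $p$ lies in at least $m+1$ spans. At most one of them ends at $p$. Keep $m$ of the others, and cut the segment just after $p$ into two unfinished segments. Each kept variable owns a letter on both sides of the cut.
\end{itemize}
After at most $2k-1$ steps all segments are finished. In each segment, the letters of any one variable are now consecutive, so the segment orders the variables. By the Erd\H{o}s--Szekeres theorem, at the cost of at most $k-1$ further square roots, we may assume that each of these orders equals the first one or its reverse.

We took fewer than $3k$ square roots, so at least $r=|G|^k$ variables remain. Let $v_1,\dots,v_r$ be such variables, in the order of the first segment. For $0\le j\le r$, let $\pi_j$ be the tuple that lists, for each segment, the product of the letters of $v_1,\dots,v_j$ in that segment. There are at most $r$ possible tuples, so $\pi_i=\pi_j$ for some $i<j$. In each segment, $\pi_j$ is obtained from $\pi_i$ by multiplying, on the left or on the right, by the product of the letters of $v_{i+1},\dots,v_j$. That product is therefore $1$ in every segment, and $\{v_{i+1},\dots,v_j\}$ is the required set.
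\end{proof}

\begin{claim}[cf.~\cite{BST}]\label{cl:nil}
If $G$ is nilpotent, the conclusion of Claim~\ref{cl:readk} holds for programs of any length, once the number of variables exceeds a constant depending only on $G$.
\end{claim}

\begin{proof}
Again let $y=0$. The group $G$ is a direct product of $p$-groups. Each of them embeds in the upper unitriangular $s\times s$ matrices over $\mathbb{F}_p$, where $s=|G|$. In such a representation $b_t^{x_{i_t}}=I+x_{i_t}N_t$ with $N_t$ strictly upper triangular. So each entry of $\prod_t b_t^{x_{i_t}}$ is given by a multilinear polynomial of degree less than $s$.

Color each set of fewer than $s$ variables by the coefficients of its monomial in all these polynomials. Let $r=s\cdot s!$. If there are enough variables, Ramsey's theorem gives a set $V$ of $r$ variables within which the color of a subset depends only on its size. For $1\le j<s$, the number $\binom rj=\frac rj\binom{r-1}{j-1}$ is divisible by $s$, and hence by every relevant prime. At the indicator vector $x$ of $V$, each polynomial therefore equals its constant term. Thus $P(x)=P(0)$.
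\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
Let $h,h'$ be computed by programs $P,P'$, and suppose that $h(y)\ne h'(y)$. The pair $(P,P')$ is a program over $G\times G$. In case (b) it is read-$2k$, and in case (c) its group is nilpotent. If there are enough variables, Claim~\ref{cl:readk} or Claim~\ref{cl:nil} gives $x\ne y$ at which both programs take the same values as at $y$. So $h$ and $h'$ differ at $x$ too.
\end{proof}

\subsection{Peeling off the irreversible steps}

Given a nonempty set $X$, call a letter \emph{available} at an instruction if some point of $X$ selects it there. Since an instruction reads at most one variable, the points of $\hull(X)$ select only available letters. To \emph{pin} an available letter, take a point of $X$ that selects it, and keep only the points of $X$ that agree with this point on the variable read. This imposes at most one literal and leaves $X$ nonempty.

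\begin{lemma}\label{lem:peel}
\begin{enumerate}
\item[(a)] Permutation-reset automata of width $w$ are $1$-peelable over reversible automata of width $w$.
\item[(b)] For every $M\in\DO$ there is a constant $d$ such that programs over $M$ are $d$-peelable over programs over $G=(\prod_eG_e)^d$, where $e$ ranges over the idempotents of $M$. The same holds when both classes are restricted to read-$k$ programs.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), pin a constant map at the last position where one is available, if there is such a position. On the resulting hull, the state after this position is fixed and all later letters are permutations. So the target agrees there with a reversible automaton that starts in this state and ignores the earlier variables.

For (b), we prove the following statement by induction on $s$.
\begin{quote}
There is a constant $d_s$ with this property. Let $I$ be an interval of instructions whose available letters lie in a set $A$ of size $s$. After at most $d_s$ pins, the product over $I$ agrees on $\hull(X)$ with a product of at most $d_s$ pieces, each a constant or a program over some $G_e$. Together, the pieces read each variable no more often than $I$ does.
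\end{quote}
Taking $s=|M|$ and $d=d_s$ proves (b), since the tuple of nonconstant pieces is one program over $G$. Note that the conclusion remains true when $X$ shrinks further.

If $s=0$ then $I$ is empty. Otherwise, let $W$ be the word that lists the elements of $A$, repeated $|M|$ times. Scan $I$ from the left. For each letter $a$ of $W$ in turn, advance to the next instruction at which $a$ is available, and pin $a$ there. Then do the same from the right, within the part of $I$ not yet scanned. If a search reaches the end of the unscanned part without success, stop.

Each search passes over a gap in which the letter sought is unavailable. There are at most $2s|M|$ gaps and as many pins. Apply the induction hypothesis to the gaps one after another. The pinned instructions are constants on the hull. If some search failed, the gaps and pins cover $I$ and we are done.

Otherwise, a middle interval remains. Let $N$ be the submonoid generated by $A$, and let $e$ be the idempotent power of the product of all elements of $N$. Then $e\in N$, and every element of $N$ is a factor of $e$. Fix $x\in\hull(X)$, and let $u,v,u'$ be the products that it selects to the left of the middle interval, inside it, and to its right.

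We first show that $u\in NeN$. The left part consists of $|M|$ blocks, each containing every letter of $A$. Two of the $|M|+1$ products of initial sequences of blocks are equal. So $u=u_1u_2u_3$, where $u_1u_2=u_1$ and $u_2$ is the product of at least one block. Let $f$ be the idempotent power of $u_2$, so that $u=u_1fu_3$. Every letter of $A$ is a factor of $f$, and by (D1) so is $e$. Hence $fef\in G_f$, and $f$ is a positive power of $fef$. This gives $u\in NeN$. The same argument gives $u'\in NeN$.

Write $u=\alpha e\beta$ and $u'=\alpha'e\beta'$ with $\alpha,\beta,\alpha',\beta'\in N$. Since $\theta_e$ is a homomorphism on $N$,
\[
uvu'=\alpha\,\theta_e(\beta v\alpha')\,\beta'
=\alpha\,\theta_e(\beta)\,\theta_e(v)\,\theta_e(\alpha')\,\beta'
=u\,\theta_e(v)\,u' .
\]
The idempotent $e$ does not depend on $x$. So we may replace each available letter $a$ of the middle interval by $\theta_e(a)$, and each unavailable letter by $e$. This turns the middle interval into a program over $G_e$ without changing the product on the hull. The induction closes with $d_s=2s|M|(d_{s-1}+1)+1$.
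\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:alg}, \ref{lem:rigid} and~\ref{lem:peel}. For (c), note that a direct product of nilpotent groups is nilpotent. In the reversible cases the target class is itself rigid, so Claim~\ref{cl:slide} applies to the ball around the first example.
\end{proof}

\subsection{A matching lower bound}

The radius must grow linearly with the width, because extra states can hold the effect of a few errors without erasing it.

\begin{theorem}\label{thm:radius}
If $w\ge 20r+10$, then learning reversible automata of width $w$ with $r$-local queries is as hard as PAC learning Boolean formulas.
\end{theorem}

We use a variant of the type B reductions of~\cite{BDS}. An \emph{$r$-robust embedding} of $\ch$ in $\ch'$ is a polynomial time map $\psi:\{0,1\}^n\to\{0,1\}^\ell$ with the following property. For each $h\in\ch$ there is $g\in\ch'$ such that $g(z)=h(x)$ for all $x$ and all $z\in B(\psi(x),r)$.

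\begin{claim}\label{cl:embed}
Formulas of polynomial size have an $r$-robust embedding in reversible automata of width $20r+10$.
\end{claim}

\begin{proof}
By Barrington's theorem~\cite{Bar}, after balancing, a formula of size $s$ is computed by a program of length $L=\poly(s)$ over the permutations of $[5]$. Its value is the identity on negative inputs and a fixed $5$-cycle on positive ones. Write out $L$ copies of $x$, and execute the $j$th instruction while passing over the $j$th copy. This gives a reversible automaton $A$ of width five that computes the formula on the repeated input.

The map $\psi$ further replaces each bit of this input by two runs of $2r+1$ copies. The new automaton holds a state of $A$ and a counter modulo $4r+2$, initially $0$. It simulates the $i$th step of $A$ in three stages.
\begin{enumerate}
\item Add the bits of the first run to the counter.
\item Apply $a_i(1)$ to the state of $A$ if the counter lies in $\{r+1,\dots,3r+1\}$, and $a_i(0)$ otherwise.
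\item Subtract the bits of the second run from the counter.
\end{enumerate}
Each operation permutes the $5(4r+2)$ states. The second stage reads no input and is merged into the preceding transition.

Suppose that at most $r$ bits of $\psi(x)$ are flipped in total, and let $b$ be the $i$th bit of the intended input to $A$. At the second stage the counter equals $(2r+1)b+\eta$, where $|\eta|\le r$. The ranges $\{-r,\dots,r\}$ and $\{r+1,\dots,3r+1\}$ are disjoint modulo $4r+2$, so the correct permutation is applied. The new automaton accepts according to the state of $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Add idle states to reach width $w$. Run the local learner on the examples $(\psi(x),h(x))$, and answer each query with the label of an example within distance $r$ of it. These answers agree with $g$. If the learner returns $\hat g$, return $\hat g\circ\psi$, which has the same error.
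\end{proof}

Some restriction on $M$ is needed in Theorem~\ref{thm:main}(b), even with unrestricted queries. A read-twice program of constant width can run the automaton $A$ above, then check in a second pass that all copies of $x_1$ agree, that all copies of $x_2$ agree, and so on, rejecting otherwise. Any query to this program can be answered with at most one query to the formula. Formulas remain cryptographically hard to learn with membership queries~\cite{AK}.

\section{Lower Bounds}

We begin with a way to turn robustness against a constant number of errors into a lower bound for polynomial radius. The coordinates that matter are hidden among decoys.

\begin{lemma}\label{lem:decoy}
Fix $r$, $\delta\in(0,1)$ and $c<\delta(r+1)$. Suppose that $\ch$ has an $r$-robust embedding in a class $\ch'$ that is closed under inserting irrelevant variables. If $\ch'$ is learnable on $N$ variables with at most $N^c\poly(1/\epsilon)$ queries, all $N^{1-\delta}$-local, then $\ch$ is PAC learnable.
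\end{lemma}

\begin{proof}
Let $\varphi(x)$ repeat each of the $\ell$ coordinates of $\psi(x)$ exactly $R$ times, and put $N=\ell R$. Run the learner on the examples $(\varphi(x),h(x))$. Answer each query with the label of the first example within distance $N^{1-\delta}$ of it. Abort if there is no such example, or if the learner exceeds its time or query bound.

For the analysis, select one of the $R$ copies of each coordinate, independently and uniformly. Let $g'\in\ch'$ apply $g$ to the selected copies, so that $g'\circ\varphi=h$. The simulated run is independent of the selection. Suppose that a query differs from the example used to answer it on a set $E$ of coordinates. Our answer agrees with $g'$ unless $E$ contains $r+1$ selected coordinates, which has probability at most
\[
(|E|/R)^{r+1}\le(\ell N^{-\delta})^{r+1}.
\]
So the simulated run differs from a true run with target $g'$ with probability at most
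\[
N^{c-\delta(r+1)}\,\ell^{r+1}\poly(1/\epsilon).
\]
This is at most $1/12$ when $R$ is a large enough polynomial in $\ell$ and $1/\epsilon$. With probability at least $2/3$, the output $\hat g$ then gives a hypothesis $\hat g\circ\varphi$ of error less than $\epsilon$. Repetition and validation on fresh examples raise the confidence.
\end{proof}

Claim~\ref{cl:embed} now shows that the exponent in Theorem~\ref{thm:main}(a) has the right order.

\begin{corollary}
Assume that formulas are not PAC learnable, and let $\delta\in(0,1)$. If $w\ge 20r+10$ and $c<\delta(r+1)$, then reversible automata of width $w$ are not learnable with $n^c\poly(1/\epsilon)$ queries that are $n^{1-\delta}$-local. In particular, for any width $w(n)\to\infty$, they are not learnable in polynomial time with $n^{1-\delta}$-local queries.
\end{corollary}

Next we determine which transitions may be added to the permutations. The names of the states in each layer are arbitrary, so we consider sets of maps that are closed under renaming.

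\begin{corollary}\label{cor:gamma}
Let $\Gamma$ be a set of maps of $[w]$ that contains the permutations and is closed under composition with permutations on either side.
\begin{enumerate}
\item If each map in $\Gamma$ is a permutation or a constant, then $\Gamma$-automata are learnable with $(2w-2)$-local queries.
\item Otherwise, for every $\delta\in(0,1)$, learning $\Gamma$-automata with $n^{1-\delta}$-local queries is as hard as PAC learning DNFs.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{thm:main}(a). In the second, some map in $\Gamma$ merges two states and sends a third state elsewhere. By renaming, every map of three fixed states into themselves with an image of size two extends to a member of $\Gamma$.

As in~\cite{EKR}, three states suffice to evaluate a DNF. Call them \emph{alive}, \emph{dead} and \emph{accept}, and start in alive. A false literal sends alive to dead and fixes the other two states. A true literal or an irrelevant bit acts as the identity. At the end of a term, the automaton reads a dummy bit and, whatever its value, sends alive to accept, dead to alive, and accept to itself. Both nontrivial maps have an image of size two.

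Fix $r$. For a DNF with $s$ terms, let $\psi(x)$ consist of $s(r+1)$ sections, each made of $r+1$ copies of $x$ and a dummy bit. Assign $r+1$ sections to each term. A section tests whether its term holds on all its copies of $x$. Suppose that at most $r$ bits are flipped. If $x$ satisfies a term, then one of the sections of this term is untouched, and the automaton accepts. If $x$ satisfies no term, then every section contains an untouched copy of $x$ on which its test fails, and the automaton rejects.

So DNFs have an $r$-robust embedding in $\Gamma$-automata for every constant $r$. A polynomial time learner asks at most $N^c\poly(1/\epsilon)$ queries for some $c$. Choose $r$ with $\delta(r+1)>c$ and apply Lemma~\ref{lem:decoy}.
\end{proof}

Finally, we show that every monoid not covered by Theorem~\ref{thm:main}(c) can detect errors. Let $\varphi_q(x)$ repeat each coordinate of $x$ exactly $q+1$ times.

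\begin{lemma}\label{lem:detect}
Suppose that $M_0\notin\DO$, or that one of its groups $G_e$ is not nilpotent. For every constant $q\ge1$ there are an idempotent $e$ and a program $D$ over $M_0$, of length $\poly(n)$, such that for every $x$,
\[
D(\varphi_q(x))=e,\qquad\text{and}\qquad D(z)\neq e\ \text{ for all } z\in B(\varphi_q(x),q)\setminus\{\varphi_q(x)\}.
\]
\end{lemma}

\begin{proof}
A \emph{check} is an ordered pair $(i,j)$ of adjacent positions that hold copies of the same coordinate. Both orders are included. The check is \emph{violated} if $z_i=0$ and $z_j=1$. Let $V(z)$ be the number of violated checks. Then $V(\varphi_q(x))=0$, and $1\le V(z)\le 2q$ at all other points of $B(\varphi_q(x),q)$.

Suppose first that (D1) fails. Then $e=uav=u'bv'$ for some idempotent $e$ of which $ab$ is not a factor. For each check $(i,j)$, use two consecutive instructions. The first selects $ua$ if $z_i=0$ and $u'$ otherwise. The second selects $v$ if $z_j=0$ and $bv'$ otherwise. Their product is $e$ whenever $z_i=z_j$, so $D(\varphi_q(x))=e$. If some check is violated, then $D(z)\in M_0\,ab\,M_0$, and so $D(z)\ne e$.

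Now suppose that (D1) holds, and put $t=4q$. We claim that there are an idempotent $e$ and an element $g\in G_e\setminus\{e\}$ with the following property. For any $t$ literals, a program of constant length takes the value $g$ if all of them are true, and $e$ otherwise.
\begin{itemize}
\item If (D2) fails for $e,a,b$, then $eabe$ and $eaebe$ are distinct elements of $G_e$. Start with the constant $ea$. For each literal, select the identity of $M_0$ if it is true and $e$ if it is false. End with the constant $be\,(eaebe)^{-1}$. This works with $g=eabe\,(eaebe)^{-1}$.
\item If $G_e$ is not nilpotent, then some iterated commutator $g=[\dots[[g_1,g_2],g_3],\dots,g_t]$ in $G_e$ differs from $e$. Expand it as a word. Replace each occurrence of $g_j^{\pm1}$ by an instruction that selects this element if the $j$th literal is true, and $e$ otherwise. If some literal is false, the commutator collapses to $e$.
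\end{itemize}
For a set $J$ of at most $2q$ checks, the statement that all of them are violated is a conjunction of at most $t$ literals, which we pad by repetition. For each nonempty such $J$, include the corresponding program in $D$, raised to the power $(-1)^{|J|-1}$. Inverses are written as positive powers. The length of $D$ is $n^{O(q)}$, and
\[
D(z)=g^{\sum_{j=1}^{2q}(-1)^{j-1}\binom{V(z)}{j}} .
\]
The exponent is $0$ when $V(z)=0$, and it is $1$ when $1\le V(z)\le 2q$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $\mathbf V$ be a family of finite monoids closed under direct products.
\begin{enumerate}
\item If every member of $\mathbf V$ lies in $\DO$ and has only nilpotent groups $G_e$, then programs over each member are learnable with queries of constant radius.
\item Otherwise, queries of constant radius cannot help. That is, if programs over each $M\in\mathbf V$ are learnable with $q(M)$-local queries for some constant $q(M)$, then programs over each $M\in\mathbf V$ are PAC learnable.
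\end{enumerate}
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{thm:main}(c). For the second, let $M_0\in\mathbf V$ be as in Lemma~\ref{lem:detect}. Let $M\in\mathbf V$ and put $q=\max\{1,q(M\times M_0)\}$. Given a function $h$ computed by a program over $M$, define $g(z)$ to be $1$ if $D(z)\ne e$, and otherwise to be $h$ applied to the first copy of each coordinate. Then $g$ is computed by a program over $M\times M_0$ of polynomial length, and $g\circ\varphi_q=h$. On a sample encoded by $\varphi_q$, every $q$-local query is either a training point or has label $1$. So the learner for $M\times M_0$ can be run without an oracle. This is a reduction of type A in the terminology of~\cite{BDS}.
\end{proof}

The queries appear to be needed in the first alternative. One of the candidate weak pseudorandom functions of Boneh et al.~\cite{BIPSW} is a program over the cyclic group of order six.

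\section{Conclusion and Future Work}

Local queries fail against automata because an automaton can notice an error and remember it. In a reversible computation of bounded width that reads each variable a bounded number of times, errors can cancel, and this alone gives an efficient learner. Corollaries~\ref{cor:gamma} and~\ref{cor:dichotomy} locate the boundary between the two behaviors for automata with freely renamed states and for programs of unrestricted length.

We have not completed the classification for bounded-read programs over an arbitrary monoid. Theorem~\ref{thm:main}(b) covers the monoids that satisfy (D1) and (D2). When (D1) fails, the detector of Lemma~\ref{lem:detect} is read-$4$, so the lower bound still applies. The remaining monoids satisfy (D1) but not (D2). They can count, modulo a prime, the satisfied terms of a read-once DNF, and their examples resemble the evident examples of~\cite{BDS}. We conjecture that automata over these monoids are also learnable with constant radius. It is also open how the optimal radius depends on the number $k$ of reads; our bound is doubly exponential in $k$.

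\end{document}
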